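# Estimating Sparse Non-Parametric Choice Models Better than Random Guessing Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computational cost of fitting a distribution over rankings to choice data. Standard estimators repeatedly solve an NP-hard subproblem. We show that the hardness persists when the model is correct and sparse and almost any loss of accuracy is tolerated. For every even $s\ge4$ and every $\epsilon>0$, on worst-case lists of assortments of size $s$, it is NP-hard to find a distribution over rankings whose log-likelihood per observation exceeds that of uniformly random choice by $\epsilon$. This holds even when the data are exactly the choice probabilities of a bounded number of rankings, and these rankings beat random choice by $\log(s/2)-\epsilon$. The corresponding threshold for average total variation error is $1-2/s$. Further observations on the same assortments do not help unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On a second family of instances, we show that predicting demand for a new assortment is hard for methods of any form, even when the data nearly determine that demand. The main proof uses the reduction behind the 2-to-1 games theorem and does not assume the Unique Games Conjecture.

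## 1 Introduction

A non-parametric choice model describes a population by a probability distribution over rankings of the items. Each consumer takes the highest ranked item on offer. The class contains every random utility model, including the mixed multinomial logit model, so it lets a firm estimate substitution patterns without choosing a parametric family [14, 26].

Ho-Nguyen and Kılınç-Karzan [19] cast estimation as minimizing a distance between the model and the data. Their algorithms return sparse models, have convergence guarantees, and accept observations as they arrive. Each iteration, however, solves an NP-hard optimization problem over rankings. They regard this as the main drawback of their methods, and describe it as unavoidable because the other known approaches meet the same subproblem.

Hardness of a subproblem does not make estimation hard. An estimator needs only approximate answers, and its data may be assumed to come from the model, perhaps from a few consumer types. We therefore ask how well a polynomial-time estimator can do when the model is exactly right. For even assortment sizes of at least four, its worst-case likelihood is essentially that of ignoring the data.

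**Related literature.** Estimators have been built on constraint sampling [14], column generation [4, 9, 26] and first-order methods [19, 21]. Jagabathula and Rusmevichientong [21] show that computing the best fit is NP-hard, and identify tractable families of assortments. Smeulders et al. [25] and Chang et al. [6] give hardness results and formulations for testing random utility. These results concern exact optimization or exact testing. On the positive side, Chierichetti et al. [8] approximate the best average fit when all assortments of a fixed size are observed.

The closest inapproximability results concern ordering constraint satisfaction. Guruswami et al. [17] show, from the Unique Games Conjecture, that a random ordering cannot be beaten on nearly satisfiable instances. Austrin et al. [2] and Bhangale and Khot [5] prove NP-hardness for particular ordering constraints. Read as choice data, a nearly satisfiable instance contains an unknown set of assortments on which the model is wrong. To our knowledge, the limit of efficient estimation, in likelihood or in average error, had not been determined for a correct model.

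**Our contributions.** Our main result, Theorem 3.1, applies to every even assortment size $s\ge4$. In its instances, two items share almost all the demand in each assortment. It is NP-hard to tell whether a bounded number of rankings reproduces the data exactly, or whether every distribution over rankings gives those two items an average share of at most $2/s+\epsilon$. Random choice already gives them $2/s$. The consequences for likelihood, total variation and dynamic estimation are Corollaries 3.1 and 3.2.

These statements concern estimators that output a distribution over rankings. Theorem 4.1 removes that restriction for a different task, the prediction of demand on a new assortment.

The proof of Theorem 3.1 has three steps. We first spread the completeness error of 2-to-1 games evenly over their constraints. We then represent a two-valued ambiguity in a label by two items, and let the consumer's choice resolve it. Finally, we turn an approximate fit on every assortment into an exact fit.

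Several ingredients are borrowed. Label duplication was used by Dinur and Kol [11] for covering problems. The combination of many scales, noise and rank buckets comes from Guruswami et al. [17], who build on Charikar et al. [7]. The decoding of influences across 2-to-1 constraints follows Dinur et al. [12].

**Notation.** We write $[n]=\{1,\dots,n\}$. A ranking $\sigma$ gives item $i$ the position $\sigma(i)$, and smaller positions are preferred. Logarithms are natural. A quantity is *bounded* if it depends only on fixed parameters such as $s$ and $\epsilon$, and not on the size of the instance.

## 2 Data and Model

We follow the framework of [19]. The data are a list of assortments $\mathcal A_1,\dots,\mathcal A_m\subseteq[n]$ and, for each $j$, a rational probability vector $p_j=\{p_{ij}\}_{i\in\mathcal A_j}$. Assortments may repeat, so that multiplicities represent display frequencies.

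For a distribution $\lambda$ over rankings, let $x=A\lambda$ be its vector of choice probabilities. Thus $x_{ij}$ is the probability that $i$ is the highest ranked item of $\mathcal A_j$. Let $X$ be the polytope of all such vectors. A vector is *$k$-sparse* if it equals $A\lambda$ for some $\lambda$ supported on at most $k$ rankings. We measure fit by

$$
\mathcal L(x,p):=-\frac1m\sum_{j\in[m]}\sum_{i\in\mathcal A_j}p_{ij}\log x_{ij},
\qquad
D_{\rm TV}(x,p):=\frac1{2m}\|x-p\|_1 .
$$

Minimizing $\mathcal L$ over $X$ is maximum likelihood estimation [26]. Minimizing $D_{\rm TV}$ is the approach of [4]. When all assortments have size $s$, a uniformly random ranking achieves $\mathcal L=\log s$ on any data.

A *marked assortment* is a set of $s$ items, two of which are called *leading*. For a list of marked assortments, $\operatorname{lead}(\sigma)$ is the fraction in which $\sigma$ chooses a leading item. For $x=A\lambda$, we let $\operatorname{lead}(x)$ be the expectation of $\operatorname{lead}(\sigma)$ under $\lambda$.

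## 3 Hardness of Estimating a Non-Parametric Choice Model

We state the main result and its consequences, and then describe the reduction. The published results that we use are collected in Appendix A, and the proofs for this section are in Appendix B.

**Theorem 3.1.** *For every even $s\ge4$ and every $\epsilon>0$, there are constants $k$ and $\Delta$ with the following property. Consider lists of marked assortments of size $s$ in which each item occurs at most $\Delta$ times, with data satisfying $p_{ij}\ge1/2-\epsilon$ for both leading items of every $\mathcal A_j$. It is NP-hard to distinguish between the following cases.*

- *Yes: $p$ belongs to $X$ and is $k$-sparse.*
- *No: $\operatorname{lead}(x)\le2/s+\epsilon$ for every $x\in X$.*

**Corollary 3.1.** *For every even $s\ge4$ and every $\epsilon>0$, there is a constant $k$ such that, for data on assortments of size $s$ with $\mathcal L(p,p)\le\log2+\epsilon$, it is NP-hard to distinguish $k$-sparse data from data satisfying*

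$$
\mathcal L(x,p)>\log s-\epsilon
\quad\text{and}\quad
D_{\rm TV}(x,p)>1-\frac2s-\epsilon
\qquad\text{for all }x\in X. \tag{1}
$$

The likelihood threshold is optimal, because a random ranking always achieves $\log s$. On the instances of Theorem 3.1 with $\epsilon\le1/4$, it also achieves $D_{\rm TV}\le1-2/s$.

In the dynamic setting, an estimator repeatedly selects an assortment from the list and observes a new consumer's choice. We allow it to output any polynomial-time procedure for sampling rankings. Its model therefore need not be sparse.

**Corollary 3.2.** *Fix an even $s\ge4$ and $\epsilon>0$, and let $k$ be as in Corollary 3.1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time dynamic estimator has the following guarantee. On all $k$-sparse data on assortments of size $s$ with $\mathcal L(p,p)\le\log2+\epsilon$, its output $x$ satisfies*

$$
\mathcal L(x,p)\le\log s-\epsilon
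\quad\text{or}\quad
D_{\rm TV}(x,p)\le1-\frac2s-\epsilon
$$

*with probability at least $2/3$.*

**Remark 3.1.** A no-buy option can be added to every assortment, in addition to its $s$ items. Give it probability zero and rank it last in the Yes case. In the No case it can only lower the share of the leading items. Adding a never-chosen item in the same way covers odd sizes $s\ge5$, with $s-1$ in place of $s$ in (1). Our proof does not cover $s=2$ or $s=3$.

### 3.1 Games with Uniform Completeness

A *projection game* has left vertices with label set $\Sigma$, right vertices with label set $\Gamma$, and a distribution over edges $(w,u,\pi)$, where $\pi:\Sigma\to\Gamma$. A labeling $\ell$ satisfies the edge if $\pi(\ell(w))=\ell(u)$. The *value* of the game is the largest probability, over labelings, of satisfying a random edge. The game is *2-to-1* if every fiber $\pi^{-1}(a)$ has exactly two elements.

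A labeling that satisfies most edges is not enough for us, since it may leave some assortments entirely unexplained. We need a guarantee for each edge.

**Proposition 3.1.** *For all $\eta,\delta>0$, it is NP-hard to distinguish between the following cases for a 2-to-1 game with bounded label sets.*

- *There is a list of boundedly many labelings such that every edge is satisfied by at least a $1-\delta$ fraction of them.*
- *The value is at most $\eta$.*

To *duplicate* a game by a finite set $\Omega$, replace its label sets by $\Sigma\times\Omega$ and $\Gamma\times\Omega$, and put $\pi(b,\omega):=(\pi(b),\omega)$. This preserves the value and the 2-to-1 property. Each labeling $\ell$ gives $|\Omega|$ labelings $v\mapsto(\ell(v),\omega)$.

### 3.2 From Games to Assortments

Fix an even $s\ge4$ and $\alpha\le1/20$ with $1/\alpha$ a positive integer. Set

$$
d:=s/2,\qquad \nu:=\alpha/d,\qquad Q:=s/\alpha .
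$$

Choose an integer $M$ with $4d(2/M)^{\nu/2}\le\alpha$, and set

$$
H:=Md^2/\alpha^2,\qquad K:=Q^{H+1},\qquad Z:=\{0,\dots,K^2-1\}.
$$

Elements of $Z$ are written with $2H+2$ digits in base $Q$, most significant first. Fix a bijection $\varphi:Z\to[K]^2$ such that the smaller entry of $\varphi(z)$ is nondecreasing in $z$.

Given a 2-to-1 game, the items are the pairs $(w,y)$, where $w$ is a left vertex and $y\in[K]^\Sigma$. A labeling $\ell$ gives this item the *height* $y(\ell(w))$. It induces the ranking by increasing height, with ties broken by a fixed order on the items.

---

**Algorithm 1** Sampling a marked assortment from a 2-to-1 game.

1. Draw a right vertex $u$ from its marginal distribution. Given $u$, draw independent edges $(w_j,u,\pi_j)$ for $j\in[d]$.
2. Draw $h\in[H]$ and $\xi\in Z^\Gamma$ uniformly. Form $\xi^+$ by adding $1$ modulo $Q$ to digit $h$ of every coordinate of $\xi$.
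3. Form $z_1$ from $\xi$, and each of $z_2,\dots,z_d$ from $\xi^+$, by redrawing all digits after digit $h$ uniformly and independently.
4. Form $\tilde z_j$ from $z_j$ by redrawing each coordinate uniformly with probability $\nu$, independently.
5. Form $y_j\in[K]^\Sigma$ by placing the two entries of $\varphi(\tilde z_j(a))$ on $\pi_j^{-1}(a)$ in a uniformly random order, independently for all $j$ and $a$. Form $y_j'$ by exchanging the two entries of $y_j$ in every fiber.
6. Output the items $(w_j,y_j)$ and $(w_j,y'_j)$ for $j\in[d]$. The pair with $j=1$ is leading.

---

Suppose a labeling satisfies the sampled edges and gives $u$ the label $a$. Whichever preimage of $a$ it gives to $w_j$, the better item of pair $j$ has height $\min\varphi(\tilde z_j(a))$. The shift in Step 2 therefore makes the leading pair win almost always. Conversely, we show that a ranking which detects this shift yields a good labeling.

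**Proposition 3.2.** *For every $\delta>0$, there is a polynomial-time map from Boolean formulas to lists of marked assortments of size $s$, together with target data $p^\circ$, such that:*

1. *The entries of $p^\circ$ have a bounded common denominator. Every leading item has target probability at least $1/2-\alpha$, and equal marked assortments have equal targets.*
2. *If the formula is satisfiable, a uniform mixture $x^*$ of boundedly many rankings satisfies $\|x^*-p^\circ\|_\infty\le\delta$.*
3. *Otherwise, $\operatorname{lead}(\sigma)\le2/s+6\alpha$ for every ranking $\sigma$.*

### 3.3 From Approximate to Exact Fit

We remove the error $\delta$ by moving the targets slightly toward a point well inside $X$. The room available around that point depends on how often each item occurs. We first bound this number independently of $\delta$.

**Proposition 3.3.** *There is a constant $\Delta$, depending only on $s$ and $\alpha$, such that Proposition 3.2 holds with $7\alpha$ in place of $6\alpha$ and with each item occurring in at most $\Delta$ assortments.*

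**Proposition 3.4.** *Suppose all assortments have size $s$ and each item occurs in at most $\Delta$ of them. Put $c:=(s\Delta)^2$. One can compute in polynomial time a point $x^\circ\in X$ such that $x^\circ+v\in X$ whenever*

$$
\|v\|_\infty\le\frac1{cs},\qquad
\sum_{i\in\mathcal A_j}v_{ij}=0\ \text{ for all }j,\qquad
v_j=v_{j'}\ \text{ if }\mathcal A_j=\mathcal A_{j'} .
$$

*If the entries of $v$ have common denominator $N$, then $x^\circ+v$ is $csN$-sparse.*

## 4 Hardness of Predicting Demand

A method that need not output rankings can match the observed assortments by tabulating the data. The purpose of a choice model, however, is to predict demand on other assortments [14]. The next result shows that this is hard even when every model that fits the data makes nearly the same prediction. In this section every assortment contains the no-buy option.

**Theorem 4.1.** *For every $\epsilon\in(0,1/2)$ there is a constant $C$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves the following problem. The input consists of $C$-sparse data $p$ on assortments of at most seven products, and one further assortment $\mathcal B$. It is promised that, for some $b\in\{0,1\}$, every distribution $\lambda$ over rankings satisfies*

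$$
\bigl|\mathbb P_\lambda[\text{a product is bought from }\mathcal B]-b\bigr|
\le\epsilon+C\|A\lambda-p\|_\infty .
$$

*The task is to output $b$.*

Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time forecast of this purchase probability always has error below $1/2-\epsilon$. The constant forecast $1/2$ has error at most $1/2$. The proof is in Appendix C.

## A Existing Results Used in the Reductions

### A.1 Games and Linear Equations

**Theorem A.1** ([1, 24]). *There are a constant $\gamma_0>0$ and a polynomial-time map from formulas to 3-CNF formulas that preserves satisfiability, and sends each unsatisfiable formula to one in which every assignment violates at least a $\gamma_0$ fraction of the clauses. Moreover, for every $\eta_0>0$, it is NP-hard to distinguish value $1$ from value at most $\eta_0$ for projection games with bounded label sets and uniformly distributed edges.*

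Given a projection game, attach to each vertex $v$ a table $F_v$. It maps $\mathbb F_2$-valued functions on the labels of $v$ to $\mathbb F_2$, subject to $F_v(f+1)=F_v(f)+1$. The free entries of these tables are the variables of a linear system.

To draw an equation, draw an edge $(w,u,\pi)$, uniform functions $f\in\mathbb F_2^\Gamma$ and $g\in\mathbb F_2^\Sigma$, and $\mu\in\mathbb F_2^\Sigma$ with independent entries equal to $1$ with probability $\nu_0<1/2$. The equation is

$$
F_u(f)+F_w(g)+F_w(f\circ\pi+g+\mu)=0. \tag{2}
$$

**Theorem A.2** (Håstad [18], in its standard form for projection games). *If the game has value at most $\eta_0$, then every choice of tables satisfies (2) with probability at most $1/2+\sqrt{\eta_0/\nu_0}$.*

Call a linear system over $\mathbb F_2$ *regular* if each equation has three distinct variables, each variable occurs in exactly five equations, and two equations share at most one variable.

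**Theorem A.3** (2-to-1 games theorem [10, 3, 22]). *For all $\gamma,\eta>0$, there are a constant $R$ and a polynomial-time map from regular systems to 2-to-1 games with bounded label sets such that:*

1. *If every assignment violates at least a $\gamma$ fraction of the equations, the game has value at most $\eta$.*
2. *Each edge is associated with at most $R$ equations. Each assignment induces a labeling that satisfies every edge whose associated equations it satisfies.*

The reduction is that of [10], and its soundness hypothesis is established by [3, 22]. The theorem is usually quoted with an average completeness guarantee. We need part 2, which is the property from which that guarantee is derived. In the construction, an edge is generated from a bounded tuple of equations, and labels are linear functions on subspaces. An assignment induces labels by restriction, and these satisfy the edge whenever the equations of its tuple hold.

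### A.2 Influences and Expanders

For a function on a finite product space with the uniform measure, write $f=\sum_S f^{=S}$ for its orthogonal (Efron–Stein) decomposition, and put

$$
\operatorname{Inf}^{\le\kappa}_a(f):=\sum_{S\ni a,\ |S|\le\kappa}\|f^{=S}\|_2^2 .
$$

The square root of this quantity is a seminorm bounded by $\|f\|_2$. Also, $\sum_a\operatorname{Inf}_a^{\le\kappa}(f)\le\kappa\|f\|_2^2$. Let $Tf(z)$ be the expectation of $f$ after each coordinate of $z$ is independently redrawn with probability $\nu$.

**Theorem A.4** ([23, Theorem 4.4]). *For every finite set $Z$ and all $\nu,\zeta\in(0,1)$, there are $\tau>0$ and $\kappa\in\mathbb N$ with the following property. If $f:Z^\Gamma\to[0,1]$ has $\operatorname{Inf}^{\le\kappa}_a(f)\le\tau$ for all $a\in\Gamma$, then*

$$
\|Tf\|_2^2\le(\mathbb Ef)^{1+\nu/2}+\zeta .
$$

The cited theorem gives the Gaussian noise stability bound at correlation $\rho=(1-\nu)^2$. By hypercontractivity, that bound is at most $(\mathbb Ef)^{2/(1+\rho)}\le(\mathbb Ef)^{1+\nu/2}$.

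We also use two standard families of expanders, constructible in polynomial time on any number of vertices; see [20]. The first has maximum degree at most four and edge expansion at least an absolute constant $h_0>0$. The second, for any $\theta>0$, consists of $B$-regular multigraphs, with $B=B(\theta)$, whose averaging operators have norm at most $\theta$ on functions of mean zero.

## B Proofs for Section 3

*Proof of Proposition 3.1.* Fix a rational $\nu_0\in(0,1/2)$, to be chosen at the end. Take a game from Theorem A.1 with $\eta_0=\nu_0/100$, and duplicate it by a set $\Omega_0$. List the equations (2) with multiplicities proportional to their probabilities.

Delete an equation if, for some original left label $b$, we have $\mu(b,\omega)=1$ for more than a $2\nu_0$ fraction of $\omega\in\Omega_0$. There are boundedly many $b$. Hence a sufficiently large bounded $\Omega_0$ ensures that at most $1/10$ of the equations are deleted.

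If $\ell$ satisfies every edge, consider the assignments $F_v(f)=f(\ell(v),\omega)$, one for each $\omega\in\Omega_0$. Such an assignment violates (2) exactly when $\mu(\ell(w),\omega)=1$. So every remaining equation is violated by at most a $2\nu_0$ fraction of these assignments. If instead the value is at most $\eta_0$, Theorem A.2 shows that any assignment satisfies at most a fraction $(3/5)/(9/10)=2/3$ of the remaining equations.

We next make the system regular. Give each occurrence of a variable its own copy. Join the copies of each variable by an expander of maximum degree at most four. For each expander edge $tt'$, introduce five new variables and the equations

$$
t+a_1+a_2=0,\qquad t'+a_3+a_4=0,\qquad a_1+a_3+a_5=0,\qquad a_2+a_4+a_5=0 .
$$

These are solvable exactly when $t=t'$. Each variable now occurs between one and five times, and two equations share at most one variable. If an assignment violates $r$ new equations, taking majorities among copies violates at most $r(1+1/h_0)$ old ones.

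While some variable occurs fewer than five times, replace the system by three disjoint copies, and set all right-hand sides in the third copy to zero. Add the equation $t^{(1)}+t^{(2)}+t^{(3)}=0$ for each variable $t$ that occurred fewer than five times. An assignment extends by using it on the first two copies and using zero on the third. After at most four rounds, the system is regular.

The size has grown by at most an absolute factor, and each round retains a copy of the previous system. In the negative case, every assignment therefore violates at least a $\gamma$ fraction of the equations, for an absolute constant $\gamma>0$. In the positive case, each equation is still violated by at most a $2\nu_0$ fraction of the extended assignments.

Apply Theorem A.3. Its constant $R$ depends only on $\gamma$ and $\eta$, so we may choose $\nu_0\le\delta/(2R)$. A union bound over the equations associated with an edge completes the proof. $\square$

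The next lemma is the soundness analysis of Algorithm 1. For a ranking $\sigma$, let $S_j$ be the better of the two positions of pair $j$.

**Lemma B.1.** *There is $\eta>0$, depending only on $s$ and $\alpha$, such that for every 2-to-1 game of value at most $\eta$ and every ranking $\sigma$,*

$$
\mathbb P\Bigl[S_1<\min_{j\ge2}S_j\Bigr]\le\frac2s+4\alpha .
$$

*Proof.* Fix $\sigma$ and condition on $u$. Each output item has the same distribution: $w$ is drawn given $u$, and $y$ is uniform. No item has probability above $1/K\le1/M$. We can therefore partition the positions into at most $M$ intervals, called *buckets*, each of probability at most $2/M$.

Number the buckets in order, and let $\beta_j$ be the bucket containing $S_j$. Then

$$
\mathbb P\Bigl[S_1<\min_{j\ge2}S_j\Bigr]
\le\mathbb P\Bigl[\beta_1<\min_{j\ge2}\beta_j\Bigr]+\sum_{j\ge2}\mathbb P[\beta_1=\beta_j]. \tag{3}
$$

*The first term.* Let $G(z)\in\mathbb R^M$ be the distribution of $\beta_j$ given $z_j=z$, averaged over the edge and Steps 4 and 5. It does not depend on $j$ or $h$. For $0\le h\le H$, let $G_h(\xi)$ be the conditional expectation of $G(\xi)$ given the first $h$ digits of every coordinate. This is a martingale, and $\|G(z)\|_2\le1$. Hence

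$$
\sum_{h=1}^H\mathbb E\|G_h(\xi)-G_{h-1}(\xi)\|_2^2\le1 .
$$

Given $h$ and $\xi$, the buckets are independent. The distribution of $\beta_1$ is $G_h(\xi)$, and that of each other bucket is $G_h(\xi^+)$. For each $h$, the string $\xi^+$ is uniform and $G_{h-1}(\xi^+)=G_{h-1}(\xi)$.

Replace all $d$ distributions by $G_{h-1}(\xi)$. By Cauchy–Schwarz, this changes the joint distribution by at most $d\sqrt{M/H}=\alpha$ in total variation, on average over $h$ and $\xi$. The buckets are then exchangeable. So the first term of (3) is at most $1/d+\alpha$.

*The second term.* For a bucket $I$, let $f_I(z)$ be the probability that the position of $(w_j,y_j)$ lies in $I$, given $\tilde z_j=z$. The random orders in Step 5 give $(w_j,y'_j)$ the same conditional distribution. We have $\mathbb Ef_I\le2/M$ and $\sum_I\mathbb Ef_I=1$.

If $\beta_1=\beta_j$, an item of pair $1$ shares a bucket with an item of pair $j$. The two pairs are independent given $z_1$ and $z_j$, and each of these strings is uniform. A union bound and Cauchy–Schwarz give

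$$
\mathbb P[\beta_1=\beta_j]\le4\sum_I\mathbb E\bigl[Tf_I(z_1)\,Tf_I(z_j)\bigr]\le4\sum_I\|Tf_I\|_2^2 .
$$

Take $\tau$ and $\kappa$ from Theorem A.4 with $\zeta=\alpha/(4dM)$. Call $u$ *influential* if $\operatorname{Inf}_a^{\le\kappa}(f_I)>\tau$ for some bucket $I$ and label $a$. If $u$ is not influential, the second term of (3) is at most

$$
4d\bigl((2/M)^{\nu/2}+M\zeta\bigr)\le2\alpha .
$$

It remains to show that $u$ is influential with probability at most $\alpha$.

*Decoding.* For a left vertex $w$ and any interval $I$ of positions, let $g_{w,I}(y)$ indicate that $\sigma(w,y)\in I$. Define

$$
\Lambda_w:=\bigl\{b\in\Sigma:\ \operatorname{Inf}_b^{\le2\kappa}(g_{w,I})\ge\tau/4\ \text{ for some interval }I\bigr\}.
$$

We first bound the size of this set. Put $J:=\lceil32/\tau\rceil$, and sort the $N=K^{|\Sigma|}$ items of $w$ according to $\sigma$. Each $g_{w,I}$ indicates a segment of this list. Round both endpoints down to the grid $\{\lfloor iN/J\rfloor:0\le i\le J\}$. This changes the function by at most $\sqrt{2/J}\le\sqrt\tau/4$ in $L^2$.

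Each $b\in\Lambda_w$ thus has low-degree influence at least $\tau/16$ on one of at most $(J+1)^2$ rounded functions. Consequently,

$$
|\Lambda_w|\le\Lambda:=32\kappa(J+1)^2/\tau .
$$

Now let $u$ be influential, with witnesses $I$ and $a$. The function $f_I$ is an average, over edges at $u$ and the orders in Step 5, of the functions $g_{w,I}$ with their coordinates grouped into fibers. A component indexed by $S\subseteq\Sigma$ contributes to the grouped component indexed by $\pi(S)$, and $|S|\le2|\pi(S)|$. By convexity,

$$
\tau<\operatorname{Inf}_a^{\le\kappa}(f_I)
\le\mathbb E_{(w,u,\pi)\mid u}\sum_{b\in\pi^{-1}(a)}\operatorname{Inf}_b^{\le2\kappa}(g_{w,I}).
$$

The sum has two terms, each at most $1/4$. So with probability at least $\tau/2$ over the edge, $\pi^{-1}(a)$ meets $\Lambda_w$.

Give each influential $u$ its label $a$. Give each $w$ a uniformly random label from $\Lambda_w$ when this set is nonempty, and label all other vertices arbitrarily. The value of the game is then at least $\mathbb P[u\text{ is influential}]\cdot\tau/(2\Lambda)$. Taking $\eta:=\alpha\tau/(2\Lambda)$ proves the lemma. $\square$

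*Proof of Proposition 3.2.* Put $\delta':=\delta/(d+1)$. Take a game from Proposition 3.1 with completeness error $\delta'$ and with $\eta$ from Lemma B.1. Duplicate it by a set $\Omega$, and consider Algorithm 1 on the duplicated game.

*The distribution of heights.* Condition on the edges and on $h$. Fix original labels $a,b_1,\dots,b_d$ with $\pi_j(b_j)=a$ for all $j$. The vectors

$$
\bigl(y_j(b_j,\omega),\,y'_j(b_j,\omega)\bigr)_{j\in[d]}\in[K]^s,\qquad\omega\in\Omega, \tag{4}
$$

are independent and have a common distribution $\mathcal P_h$. Because of the random orders in Step 5, $\mathcal P_h$ does not depend on the edges or the labels. Its probabilities have a bounded common denominator.

We claim that under $\mathcal P_h$ each leading item has the strictly smallest height with probability at least $1/2-\alpha$. At the relevant coordinate, exclude the following events.

- Step 4 redraws one of the $d$ values. This has probability at most $d\nu=\alpha$.
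- Digit $h$ of $\xi$ equals $Q-1$. This has probability $1/Q$.
- We have $\min\varphi(z_j)=\min\varphi(z_1)$ for some $j\ge2$. Given $\xi$ and $z_1$, the value $z_j$ is uniform on at least $QK$ integers, and at most $2K$ pairs have a given minimum. So this has probability at most $2(d-1)/Q$.
- The two leading heights are equal. This has probability $1/K\le1/Q$.

The total is at most $2\alpha$. Outside these events, $z_1<z_j$ for all $j\ge2$, and one leading item has the strictly smallest height. The claim follows by symmetry between the two leading items.

*The list.* Call an outcome of Algorithm 1 *typical* if its $s$ items are distinct and, for every choice of $a,b_1,\dots,b_d$ as above, the empirical distribution of (4) is within $\delta'$ of $\mathcal P_h$ in total variation.

The number of label choices does not depend on $\Omega$. By the law of large numbers, the second condition holds with probability tending to one as $|\Omega|$ grows. The same is true of the first. Indeed, $y_j=y'_j$ has probability at most $K^{-|\Omega|}$. By Step 4, two specified items from different pairs coincide with probability at most $(1-\nu+\nu/K^2)^{|\Omega|}$. We may therefore fix a bounded $\Omega$ for which an outcome is typical with probability at least $1-\alpha$.

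Algorithm 1 has polynomially many outcomes, say $W$. List each typical outcome of probability $q$ exactly $\lfloor qW/\alpha\rfloor$ times. Rounding loses probability at most $\alpha$. The uniform distribution on the list is thus within $2\alpha$ in total variation of the distribution of Algorithm 1. Lemma B.1 now gives part 3.

For a listed outcome, define its target as the distribution of the winner when heights are drawn from $\mathcal P_h$ and ties are broken by the fixed order. If several outcomes give the same marked assortment, use the target of the first for all of them. This gives part 1.

For part 2, let $x^*$ be the uniform mixture of the rankings induced by $v\mapsto(\ell(v),\omega)$. Here $\ell$ ranges over the labelings of Proposition 3.1 and $\omega$ ranges over $\Omega$. Consider the outcome that defines a given target. All but a $d\delta'$ fraction of the labelings satisfy its $d$ edges. For each such labeling, typicality puts the distribution of the winner over $\omega$ within $\delta'$ of the target. Hence $\|x^*-p^\circ\|_\infty\le(d+1)\delta'=\delta$. $\square$

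*Proof of Proposition 3.3.* Choose an integer $J$ and $\theta>0$ with $s(1/J+\theta\sqrt J)\le\alpha$, and let $B=B(\theta)$. These depend only on $s$ and $\alpha$.

Start from the list of Proposition 3.2. The new items are the occurrences of the old items in that list. Call the occurrences of one old item its *cloud*, and place a $B$-regular expander with parameter $\theta$ on each cloud.

Replace each old assortment by the $B^s$ assortments obtained by moving each of its $s$ occurrences to a neighbor. They inherit its marks and targets. Each new item occurs $\Delta:=B^s$ times. Part 1 is preserved. Part 2 is preserved by replacing each item in a ranking by its whole cloud.

For part 3, fix a ranking of the new items. For an occurrence $o$, compare the position of a random neighbor of $o$ with that of a uniform member of its cloud. Let $e(o)$ be the largest absolute difference between their cumulative distribution functions.

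In a cloud of size $N$, consider the initial segments of sizes $\lfloor iN/J\rfloor$ for $i\in[J]$. For each segment, the difference between the two probabilities has mean square at most $\theta^2$ over $o$. Every other initial segment lies between two of these or the empty segment, and its measure is within $1/J$ of both. The average of $e(o)$ is therefore at most $1/J+\theta\sqrt J$.

The event that a leading item wins is monotone in each of the $s$ positions separately. So replacing a random neighbor of $o$ by a uniform member of its cloud changes its probability by at most $e(o)$. Making all $s$ replacements changes the average leading share by at most $\alpha$.

After these replacements, the share is that of a random ranking of the old items, in which each item independently takes the position of a uniform member of its cloud. In the unsatisfiable case, this is at most $2/s+6\alpha$. $\square$

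*Proof of Proposition 3.4.* Treat repeated assortments as one. Call two assortments *close* if some assortment meets both. Each is close to fewer than $c$ others. Greedy coloring partitions the assortments into $c$ classes, possibly empty, with no close pair in a class.

Fix a class $\mathcal C$. Its members are disjoint. An assortment outside $\mathcal C$ meets at most one member. It is not contained in that member, because both have size $s$. It therefore has an item outside $\bigcup\mathcal C$.

Consider rankings that begin with all items outside $\bigcup\mathcal C$, in a fixed order. They all make the same known choice from each assortment outside $\mathcal C$. Their choices from the members of $\mathcal C$ can be prescribed arbitrarily and independently.

Define $x^\circ$ by choosing a class uniformly and making the choice from each of its members uniform. To obtain $x^\circ+v$, use the probabilities $1/s+cv_{ij}$ on each member $\mathcal A_j$ instead. These are nonnegative and sum to one. If $v$ has denominator $N$, they are multiples of $1/(sN)$, so $sN$ rankings per class suffice. $\square$

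*Proof of Theorem 3.1.* Choose $\alpha\le\min\{\epsilon/7,1/20\}$ with $1/\alpha$ an integer. Take $\Delta$ from Proposition 3.3 and put $c=(s\Delta)^2$. Since $\Delta$ does not depend on $\delta$, we may apply that proposition with $\delta:=\alpha/(cs)$. With $x^\circ$ from Proposition 3.4, output

$$
p:=(1-\alpha)p^\circ+\alpha x^\circ .
$$

Every leading item has probability at least $(1-\alpha)(1/2-\alpha)\ge1/2-\epsilon$. If the formula is unsatisfiable, Proposition 3.3 gives the No case.

Suppose it is satisfiable, and let $x^*$ be the resulting mixture. Each leading item has $x^*$-probability at least $1/2-2\alpha>1/3$. An assortment has at most two such items. Repeated assortments therefore have the same marks, and hence the same targets.

It follows that $v:=\frac{1-\alpha}{\alpha}(p^\circ-x^*)$ satisfies the conditions of Proposition 3.4. Its entries have a bounded common denominator, and

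$$
p=(1-\alpha)x^*+\alpha(x^\circ+v).
$$

Thus $p$ is exactly a mixture of boundedly many rankings. $\square$

*Proof of Corollaries 3.1 and 3.2.* Apply Theorem 3.1 with a parameter $\epsilon_0<1/4$. Keep only the leading items in $\mathcal L$ and apply Jensen's inequality. For $D_{\rm TV}$, compare the total probabilities of the leading items. This gives

$$
\mathcal L(x,p)\ge(1-2\epsilon_0)\log\frac2{\operatorname{lead}(x)},
\qquad
D_{\rm TV}(x,p)\ge1-2\epsilon_0-\operatorname{lead}(x).
$$

For small enough $\epsilon_0$, we have $\mathcal L(p,p)\le\log2+\epsilon$ by continuity of entropy, and both inequalities in (1) hold whenever $\operatorname{lead}(x)\le2/s+2\epsilon_0$. This proves Corollary 3.1.

Given a dynamic estimator, run it with its polynomial time bound on observations simulated from $p$. Replace any invalid output ranking by a fixed one. In the Yes case, a successful output has $\operatorname{lead}(x)>2/s+2\epsilon_0$. In the No case, every output has $\operatorname{lead}(x)\le2/s+\epsilon_0$. Sampling rankings from the output distinguishes these cases with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

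## C Proofs for Section 4

The proof combines the random permutation of colors from zero-knowledge proofs [16] with a self-reduction argument for promise problems [13].

*Proof of Theorem 4.1.* Suppose we are given two formulas $\psi_0,\psi_1$, of which exactly one, $\psi_b$, is satisfiable. A polynomial-time algorithm that finds $b$ implies $\mathrm P=\mathrm{NP}$. To see this, fix the variables of a formula one at a time, running the algorithm with its time bound on the two restrictions. If both are satisfiable, either answer is safe. At the end, check the resulting assignment.

*The instance.* By Theorem A.1, assume that $\psi_0$ and $\psi_1$ are 3-CNF formulas on disjoint variables, and that every assignment violates at least a $\gamma_0$ fraction of the clauses of $\psi_{1-b}$. Put $L:=\lceil1/\epsilon\rceil$ and add variables $z,t_1,\dots,t_L$. Write the following conditions as clauses with at most four literals:

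- for each $a\in\{0,1\}$ and each clause of $\psi_a$, if $z=a$ then that clause holds;
- if $z=0$, then $t_i=t_j$ for all $i,j$;
- if $z=1$, then no two of the $t_i$ are both true.

Apply the standard reduction to 3-coloring [15]. The graph has a vertex for each variable and a reference vertex $\mathsf T$. A variable is read as true when it has the color of $\mathsf T$. Every satisfying assignment extends to a proper coloring. Each clause has a bounded set of edges such that any coloring that is proper on them satisfies the clause.

Create a product $(v,a)$ for each vertex $v$ and color $a$, and further products $o_1,\dots,o_L$. A ranking *accepts* the products that it places above no-buy. We define two kinds of *windows*, each with a prescribed distribution of accepted products.

- For an edge $vv'$, the window contains the six products of $v$ and $v'$. One color is accepted at each vertex, uniformly among pairs of distinct colors.
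- For $i\in[L]$, the window contains $o_i$ and the six products of $t_i$ and $\mathsf T$. With probability $1/L$, a uniformly random common color is accepted at both vertices, together with $o_i$. Otherwise, a uniformly random pair of distinct colors is accepted, without $o_i$.

The observed assortments are all subsets of windows, each with no-buy added. The data describe a consumer who draws an accepted set from the prescribed distribution and buys the lowest-numbered accepted product on offer, if there is one. They can be computed without knowing $b$. Let $\mathcal B$ consist of no-buy and $o_1,\dots,o_L$.

*The data are sparse.* Set $z=b$, fix an assignment satisfying $\psi_b$, and assign the variables of $\psi_{1-b}$ arbitrarily. Draw $\iota\in[L]$ uniformly. If $b=0$, make all $t_i$ true when $\iota=1$, and all false otherwise. If $b=1$, make only $t_\iota$ true.

Extend the assignment to a proper coloring and permute the colors uniformly. Accept the products given by this coloring, and those $o_i$ for which $t_i$ is true. Rank the accepted products by number. The resulting $6L$ rankings reproduce $p$.

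*The promise holds.* Let $\eta:=\|A\lambda-p\|_\infty$. The no-buy probability of an assortment is the probability that none of its products is accepted. By inclusion–exclusion, the distribution of the accepted set in each window is within $O(\eta)$ of the prescribed one, with an absolute implied constant.

Draw a ranking from $\lambda$. Color each vertex with its least accepted color, or with color $1$ if it has none. Each edge is improperly colored with probability $O(\eta)$, so each clause fails with probability $O(\eta)$. Whenever $z\ne b$, at least a $\gamma_0$ fraction of the clauses derived from $\psi_{1-b}$ fail. Hence $\mathbb P[z\ne b]=O(\eta/\gamma_0)$.

Outside an event of probability $O(L^2\eta)$, we therefore have $z=b$, all conditions on the $t_i$ hold, and $o_i$ is accepted exactly when $t_i$ is true. Also, each $o_i$ is accepted with probability $1/L\pm O(\eta)$.

If $b=0$, the acceptance events of the $o_i$ coincide outside the exceptional event. The purchase probability on $\mathcal B$ is then at most $1/L+O(L^2\eta)$. If $b=1$, they are disjoint outside it, and the purchase probability is at least $1-O(L^3\eta)$. Taking $C$ to be a sufficiently large multiple of $L^3$ completes the proof. $\square$
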